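# Forgetting the Gradients: A Classification of Convergent Step-size Rules for Adversarial Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A gradient-sign attack is projected gradient ascent with a step-size rule that reads only the current gradient. Adaptive attacks use accumulated gradients instead. We ask which rules converge without a lasting accumulation, on one fixed concave loss with exact gradients, and answer the question for two classes. In dimension at least three, a function of the current gradient converges on all polyhedral concave losses if and only if it is the gradient multiplied by a fixed positive diagonal matrix and a positive scalar. A coordinate-wise rule with fading memory converges in all dimensions if and only if its mean step is a fixed positive multiple of its mean gradient on every periodic input. In particular, a coordinate-wise step-size that forgets must be asymptotically constant. The main tool is a polyhedral loss that uses the projection to drive a clock and so feeds the algorithm a prescribed periodic gradient sequence. We also give one explicit loss on which, at ImageNet dimension, the exponential-average attack with $\beta=0.999$ never improves on the benign image, whatever its step-sizes.

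## 1. Introduction

Deep neural networks can be misled by perturbations too small to see [2]. Such perturbations are usually found by maximizing a loss over an $\ell_\infty$ box. The standard solvers, I-FGSM [3] and MI-FGSM [4], move along the sign of a gradient or of a momentum vector.

Tao et al. [1] observed that taking the sign is itself a step-size rule, since coordinate $i$ receives the step-size $\alpha/|g_{t,i}|$. This rule sees only the current gradient. They proposed AdaI-FGM and AdaMI-FGM, which use averages of past squared gradients instead. They proved convergence for concave losses with bounded gradients when the averaging window grows with time.

Once the step-size rule is a design variable, a converse question arises. *Is the accumulation necessary?* The sign is known to fail [5], but it is only one function of the current gradient. *Which functions of the current gradient give a convergent attack?* Moreover, the exponential average in the experiments of [1] has a fixed decay factor. *Which rules converge if each coordinate may use its past gradients but gradually forgets them?*

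The difficulty is that an attack has one loss and no noise. In online learning an adversary supplies a bad gradient sequence directly [9]. Here the algorithm must generate that sequence along its own trajectory on a concave function, which is not always possible (Proposition A.11). Our contributions are as follows.

- We classify all convergent functions of the current gradient in dimension $d\ge3$. No continuity, symmetry or separability is assumed, and the bound on $d$ is sharp.
- We classify the convergent coordinate-wise rules with fading memory, under a mild sign condition. Every other such rule stalls at a fixed distance below the optimal value, however small its base step-size.
- We give one explicit loss that defeats signed momentum and exponential averaging for all step-size sequences, including adaptive ones.

All three results allow the projected heavy-ball momentum of [1].

## 2. Related work

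In this section we fix the problem and review what is known about individual rules.

### 2.1. Optimization problems

Write $x$ for the perturbation, so that $x=0$ is the benign image. The attack problem is
$$J^*=\max_{x\in Q}J(x),\qquad Q=[-\epsilon,\epsilon]^d .$$
A loss is *polyhedral* if it is the minimum of finitely many affine functions, called pieces. At $x_t$ the algorithm receives the gradient $g_t$ of an active piece, with ties broken arbitrarily. Differentiable losses are discussed in Section 4.2.

Following [1], we study
$$x_{t+1}=P_Q\big[x_t+\alpha_tu_t+\mu(x_t-x_{t-1})\big],\qquad x_0=x_1\in Q,\quad 0\le\mu<1. \tag{1}$$
A *rule* computes $u_t$ from $g_1,\dots,g_t$.

### 2.2. Sign-based attack methods

Consider
$$m_t=\lambda m_{t-1}+g_t/\|g_t\|_1,\qquad u_t=\operatorname{sign}(m_t),\qquad m_0=0. \tag{2}$$
This is MI-FGSM if $\mu=0$, the HBI-FGSM of [1] if $\lambda=0$, and I-FGSM if both vanish.

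Karimireddy et al. [5] showed that sign descent fails on a planar polyhedral function, because its steps conserve a linear functional. Lemma A.2 develops their idea. Parshakova et al. [6] extended the example to signed momentum and Muon. They cover every momentum below $1$ for nonincreasing schedules and special starting points, and momentum below $1/2$ for adaptive schedules. Richtárik and Qian [7] give a related example, along with rates for smooth losses. Each of these counterexamples concerns a particular rule.

Classifications are known for other properties. Ohta [12] shows that contraction of convex gradient flows forces a Euclidean norm. Boudou et al. [13] show that only positively affine gradient aggregation preserves monotonicity. We assume only that the algorithm approaches the optimal value.

### 2.3. Adaptive step-size methods

The exponential-average version of AdaI-FGM and AdaMI-FGM uses
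$$V_{t,i}=\beta V_{t-1,i}+(1-\beta)g_{t,i}^2,\qquad u_{t,i}=\frac{g_{t,i}}{\sqrt{V_{t,i}}+\delta/\sqrt t},\qquad V_0=0. \tag{3}$$
Reddi et al. [9] refuted the convergence of such methods with a periodic sequence of different linear losses, and recommended long-term memory. Heilman and Mohanty [10] give further online examples. Convergent remedies include AdaGrad [8], the choice $\beta_t=1-\gamma/t$ in [1], monotone coordinate-wise step-sizes [9, 11], and error feedback [5, 6]. These works show that certain kinds of lasting memory suffice. We prove that coordinate-wise adaptation requires it, even for a single fixed loss.

## 3. Convergent rules for adversarial attacks

We first treat rules without memory and then rules whose memory fades. Formal statements and proofs are in the Appendix.

Fix $\mu$ and a schedule $\alpha_t=\alpha a_t$, for example $a_t=1/\sqrt t$ (see Assumption 1). We use two terms.

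- A rule is **consistent** if $\sup_tJ(x_t)=J^*$ for every polyhedral loss, every starting point and every $\alpha>0$.
- A rule is **trapped** if there are $\gamma>0$ and a finite set of vectors with the following property. For every sufficiently small $\alpha$, some polyhedral loss with these gradients and some starting point give $J\le J^*-\gamma$ on the convex hull of all the iterates.

A trapped rule cannot be rescued by averaging, by keeping the best iterate, or by reducing $\alpha$.

### 3.1. Rules using only the current gradient

Let $u_t=\phi(g_t)$, where $\phi:\mathbb R^d\to\mathbb R^d$ is arbitrary and $\phi(0)=0$. **Theorem A.4** shows that, for $d\ge3$, the rule is consistent if and only if
$$\phi(g)=c(g)\,Dg \tag{4}$$
for a scalar function $c>0$ and a fixed positive diagonal matrix $D$. Every other rule is trapped, starting from the benign image, by a loss with at most $d$ pieces.

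Dividing the whole gradient by a norm is therefore safe. Letting the relative step-sizes of the coordinates depend on the current gradient is never safe. This excludes coordinate clipping, top-$k$ selection with $k<d$, and steepest ascent in $\ell_p$ for every $p\ne2$.

### 3.2. Coordinate-wise rules with fading memory

Now let each coordinate process its own history:
$$u_{t,i}=\Phi_t(g_{t,i},g_{t-1,i},\dots,g_{1,i},0,0,\dots). \tag{5}$$
We assume that $\Phi_t$ tends to a limit $\Phi$ on which the remote past has vanishing influence. We also assume that a history of one sign produces a step of that sign (see Assumption 2). The class contains the sign, coordinate clipping, sliding-window AdaGrad, rule (3) with $\beta<1$, and Adam with fixed decay factors and a positive stabilizing constant.

Extend a word $w=(w_1,\dots,w_p)$ periodically to $\mathbb Z$, and define
$$\bar g(w)=\frac1p\sum_{t=1}^p w_t,\qquad \bar u(w)=\frac1p\sum_{t=1}^p\Phi(w_t,w_{t-1},\dots).$$
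**Theorem A.8** shows that the rule is consistent in all dimensions if and only if, for some $c>0$,
$$\bar u(w)=c\,\bar g(w)\quad\text{for every word }w. \tag{6}$$
Otherwise it is trapped in some dimension.

Linear momentum satisfies (6). For a step-size rule, where $u_{t,i}$ is a multiple of $g_{t,i}$, condition (6) forces the limiting multiplier to be constant (Corollary A.9). So a coordinate-wise step-size cannot simultaneously remain adaptive, forget, and converge.

The loss in the proof has three groups of coordinates. The *payload* receives a word whose mean step opposes its mean gradient. The *clock* coordinates leave a face of the box one after another, and their positions activate the pieces in cyclic order. Each return to the face erases the clock's position error. The *starter* coordinates carry the algorithm through the initial transient.

## 4. An explicit instance

### 4.1. Loss and parameters

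For rules (2) and (3) no clock is needed. Consider the following tilted form of the classical hard function for subgradient methods [19]:
$$J_\diamond(x)=\min_{k}x_k-\frac1{2d}\sum_{i=1}^dx_i,\qquad J_\diamond(0)=0,\qquad J_\diamond^*=\epsilon/2. \tag{7}$$
**Theorem A.10** gives conditions under which an attack started at $0$ never reaches a positive value, for any step-sizes. The last column below uses $d=299\cdot299\cdot3=268203$, as in [1].

| Rule | Sufficient condition for failure | Satisfied by |
|---|---|---|
| I-FGSM, HBI-FGSM | $(1-\mu)d\ge4$ | $\mu\in\{0,\,0.07\}$ |
| MI-FGSM | $d\ge4$ and $2d\lambda^{\lfloor d/4\rfloor}<1$ | every $\lambda\le0.9998$ |
| Exponential average (3) | $(1-\beta)(1-\mu)^3d\ge150$ and $\delta\le d^{-1/2}$ | $\beta=0.999$, $\delta=10^{-6}$, $\mu\in\{0,\,0.07\}$ |

The example also works without the box. It shows that signed momentum fails under adaptive schedules for every $\lambda<1$, whereas [6] requires $\lambda<1/2$. The price is a dimension that grows with $\lambda$.

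### 4.2. Discussion

The analysis in [1] assumes a differentiable concave loss with bounded gradients. For every finite horizon our traps can be made $C^\infty$ with the same gradient bound (Remark A.12). A trapped rule therefore has no uniform convergence rate on that class when $\alpha$ is small. This is compatible with rates that depend on a smoothness constant [7]. It is also compatible with the theorem of [1], whose memory does not fade.

The general trap of Theorem A.8 starts at a vertex of the box, and its dimension depends on the rule, on $\mu$ and on $(a_t)$. Our results do not cover MI-FGSM with decay exactly $\lambda=1$, which never forgets. They concern optimization and say nothing about transferability.

## 5. Conclusion and future work

We have determined which functions of the current gradient, and which coordinate-wise rules with fading memory, solve every polyhedral concave attack problem. In both classes, adapting the relative step-sizes of the coordinates destroys convergence. Rules that have memory and also couple the coordinates can escape this conclusion (Proposition A.11), and their classification is open.

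## References

[1] W. Tao, L. Bao, S. Long, G. Wu, Q. Tao. Adapting step-size: A unified perspective to analyze and improve gradient-based methods for adversarial attacks. arXiv:2301.11546, 2023.

[2] C. Szegedy et al. Intriguing properties of neural networks. ICLR, 2014.

[3] A. Kurakin, I. Goodfellow, S. Bengio. Adversarial examples in the physical world. ICLR Workshop, 2017.

[4] Y. Dong et al. Boosting adversarial attacks with momentum. CVPR, 2018.

[5] S. P. Karimireddy, Q. Rebjock, S. U. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.

[6] T. Parshakova, A. Khaled, M. Crawshaw, G. Garrigos, R. M. Gower. Muon does not converge on convex Lipschitz functions. arXiv:2605.08980, 2026.

[7] P. Richtárik, X. Qian. Broximal gradient descent in general norms: Convergence without Fejér monotonicity. arXiv:2611.24645, 2026.

[8] J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR, 2011.

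[9] S. J. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.

[10] S. Heilman, S. Mohanty. On the convergence of Adam, revisited. arXiv:2607.03519, 2026.

[11] W. Tao, Y. Dai, J. Huang, Q. Tao. The power of decaying steps: Enhancing attack stability and transferability for sign-based optimizers. arXiv:2602.19096, 2026.

[12] S. Ohta. How does the contraction property fail for convex functions on normed spaces? arXiv:2311.15152, 2023.

[13] T. Boudou, B. Le Bars, N. Gupta, A. Bellet. Dangerous liaisons of convex learning and non-affine aggregation. arXiv:2606.28123, 2026.

[14] S. Boyd, L. O. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. IEEE Trans. Circuits Syst., 1985.

[15] A. N. Livšic. Homology properties of Y-systems. Math. Notes, 1971.

[16] K. Ziemian. Rotation sets for subshifts of finite type. Fund. Math., 1995.

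[17] M. Berger. *Geometry I*. Springer, 1987.

[18] A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.

[19] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

## A. Appendix

### A.1. Analysis of rules using only the current gradient

**Assumption 1.** *The step-sizes are $\alpha_t=\alpha a_t$, where $0<a_t\le1$, $a_{t+1}/a_t\to1$ and $\sum_t a_t=\infty$. Statements about convergence or consistency also assume $a_t\to0$. Statements about traps do not, so they include constant step-sizes.*

Write $\Delta_t=x_t-x_{t-1}$ and $S_T=\sum_{t\le T}\alpha_t$. We prove consistency in the stronger form
$$\frac1{S_T}\sum_{t\le T}\alpha_t\big(J^*-J(x_t)\big)\to0. \tag{8}$$
The first lemma is the standard estimate for the projected heavy-ball method.

**Lemma A.1.** *Suppose $\|u_t\|_\infty\le U$. Then $\|\Delta_t\|_\infty\le\alpha U/(1-\mu)$ and $\limsup_t\|\Delta_t\|_\infty/\alpha_t\le U/(1-\mu)$. If $a_t\to0$, then for every $x^*\in Q$ and every $i$,*
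$$\sum_{t\le T}\alpha_tu_{t,i}(x^*_i-x_{t,i})\le o(S_T).$$

*Proof.* Fix a coordinate and omit its index. Nonexpansiveness gives $|\Delta_{t+1}|\le\mu|\Delta_t|+\alpha_tU$, which yields the first two claims.

Put $r_t=x^*-x_t$. The projection inequality gives $\alpha_tu_tr_{t+1}\le(\Delta_{t+1}-\mu\Delta_t)r_{t+1}$. Since $2\Delta_tr_t=r_{t-1}^2-r_t^2-\Delta_t^2$, we obtain
$$2\alpha_tu_tr_t\le(r_t^2-r_{t+1}^2)-\mu(r_{t-1}^2-r_t^2)+O(\alpha_t^2).$$
The right side sums to $O(1+\sum_{t\le T}\alpha_t^2)=o(S_T)$. ∎

For $h\neq0$, let $H_h=\{g\ne0:\langle h,\phi(g)\rangle\le0\}$. Let $\operatorname{cone}H_h$ be the set of its finite nonnegative combinations.

**Lemma A.2.** *If $h\in\operatorname{cone}H_h$ for some $h\ne0$, then $\phi$ is trapped from $x_1=0$ by one loss with at most $d$ pieces. If $\mu=0$, the trap holds for all nonnegative step-sizes.*

*Proof.* By Carathéodory's theorem for cones and a rescaling of $h$, we may assume that $h$ is a convex combination of at most $d$ vectors $G_k\in H_h$. Set
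$$x^*=\epsilon\operatorname{sign}(h),\qquad J(x)=\min_k\langle G_k,x-x^*\rangle,\qquad \rho(x)=\langle h,x^*-x\rangle .$$
On $Q$ we have $J\le-\rho\le0=J(x^*)$. Let $\gamma=\epsilon\min\{|h_i|:h_i\ne0\}$. Since $\rho$ is affine, it suffices to show $\rho(x_t)\ge\gamma$ for all $t$.

Call $x$ *far* if $x_i=-x_i^*$ for some $i$ with $h_i\ne0$. A far point has $\rho\ge2\gamma$. If $x_{t+1}$ is not far, the projection at that step cannot increase $\langle h,\cdot\rangle$. Hence
$$\langle h,\Delta_{t+1}\rangle\le\mu\langle h,\Delta_t\rangle+\alpha_t\langle h,\phi(g_t)\rangle\le\mu\langle h,\Delta_t\rangle .$$
If no iterate up to time $t$ is far, then $\rho(x_t)\ge\rho(0)\ge\gamma$. Otherwise let $x_s$ be the last far one. With $U=\max_k\|\phi(G_k)\|_\infty$,
$$\rho(x_t)\ge\rho(x_s)-\frac{\mu}{1-\mu}|\langle h,\Delta_s\rangle|\ge2\gamma-\frac{\mu\alpha U\|h\|_1}{(1-\mu)^2}.$$
This is at least $\gamma$ for small $\alpha$. If $\mu=0$, no bound on the step-sizes is needed. ∎

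We use two classical theorems.

- *Borsuk's theorem* [18, Prop. 2B.6]. A continuous odd self-map of a sphere has odd degree, and so is onto.
- *The fundamental theorem of projective geometry* [17, §5.4]. A bijection of a real projective space of finite dimension at least two that sends collinear points to collinear points is induced by an invertible matrix.

**Lemma A.3.** *Let $d\ge3$, and suppose $h\notin\operatorname{cone}H_h$ for all $h\ne0$. Then there is a matrix $M$ such that, for all $g\ne0$, $\langle g,Mg\rangle>0$ and $\phi(g)=c(g)Mg$ with $c(g)>0$.*

*Proof.* Taking $h=g$ shows that $\langle g,\phi(g)\rangle>0$ for $g\ne0$.

*Step 1: a dual map.* A convex cone other than $\mathbb R^d$ lies in a closed half-space. So for each $h\ne0$ there is a unit vector $\nu(h)$ such that $\langle\nu(h),g\rangle>0$ implies $\langle h,\phi(g)\rangle>0$. The open half-spaces obtained for $h$ and $-h$ are disjoint. Hence $\nu(h)$ is unique and $\nu(-h)=-\nu(h)$. Thus $\nu$ is constant on rays, and
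$$\langle\nu(h),g\rangle\ne0\ \Longrightarrow\ \operatorname{sign}\langle h,\phi(g)\rangle=\operatorname{sign}\langle\nu(h),g\rangle. \tag{9}$$

Suppose $h_n\to h\neq 0$ and $\nu(h_n)\to\nu'$. If $\langle\nu',g\rangle>0$, then (9) gives $\langle h,\phi(g)\rangle\ge0$, and so $\langle\nu(h),g\rangle\ge0$. This forces $\nu'=\nu(h)$. Therefore $\nu$ is continuous, and by Borsuk's theorem it is onto the unit sphere.

We also have the following property.

**(L)** If $\nu(h)$ and $\nu(k)$ are independent and $l=ah+bk\ne0$, then $\nu(l)\in\operatorname{span}(\nu(h),\nu(k))$.

To see this, assume by oddness that $a,b\ge0$. If the three images were independent, some $g$ would have inner products $1,1,-1$ with $\nu(h),\nu(k),\nu(l)$. This contradicts (9).

*Step 2: no nonempty open set is mapped into a hyperplane.* Suppose $B$ is nonempty and open, and $\nu(B)$ lies in a hyperplane $\Pi$ through the origin. The set $\{k\ne0:\nu(k)\notin\Pi\}$ is nonempty and open, so it contains a basis. Let $k$ belong to this basis. If $h$ and $h+tk$ lie in $B$, then $\nu(h+tk)=\pm\nu(h)$, since otherwise (L) would put $\nu(k)$ in $\Pi$. By continuity, $\nu$ is locally constant on $B$.

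Thus $\nu\equiv\nu_0$ on some open ball $B_0$. Choose $k$ with $\nu(k)\ne\pm\nu_0$, and let $B'=\{k+th:t>0,\ h\in B_0\}$. This set is open, connected and avoids $0$. By (L) it is mapped into $\operatorname{span}(\nu_0,\nu(k))$, which lies in a hyperplane because $d\ge3$. By the previous paragraph, $\nu$ is constant on $B'$. Letting $t\to0$ and $t\to\infty$ gives $\nu(k)=\nu_0$, a contradiction.

*Step 3: the converse of (9).* Fix $g\ne0$. By (9) and Step 2, the open set $W=\{h:\langle\nu(h),g\rangle>0\}$ is dense in the half-space $\{h:\langle h,\phi(g)\rangle>0\}$. For $h$ in that half-space, both $W$ and $h-W$ are open and dense near $h/2$. Hence $h=h_1+h_2$ with $h_1,h_2\in W$.

For every $g'$ near $g$, applying (9) to $h_1$ and $h_2$ gives $\langle h,\phi(g')\rangle>0$, and so $\langle\nu(h),g'\rangle\ge0$. It follows that $\langle\nu(h),g\rangle>0$. By oddness and (9),
$$\langle\nu(h),g\rangle=0\iff\langle h,\phi(g)\rangle=0. \tag{10}$$

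*Step 4: linearity.* The map $\phi$ sends bases to bases. Indeed, if the images of a basis were all orthogonal to some $h\ne0$, then by (10) the basis would be orthogonal to $\nu(h)$. Consequently $\phi(\nu(h)^\perp)$ spans $h^\perp$, so the line through $\nu(h)$ determines the line through $h$.

Hence $\nu$ induces a bijection of projective space, and by (L) it preserves collinearity. So $\nu(h)$ is parallel to $M^\top h$ for an invertible $M$. By (10), $\phi(g)^\perp=(Mg)^\perp$, that is, $\phi(g)=c(g)Mg$.

Finally, $c(g)\langle g,Mg\rangle>0$, so the quadratic form has constant sign on the connected set $\mathbb R^d\setminus\{0\}$. Replace $M$ by $-M$ if necessary. ∎

**Theorem A.4.** *Let $d\ge3$ and $u_t=\phi(g_t)$ with $\phi(0)=0$, and let Assumption 1 hold. If $\phi$ has the form (4), then (8) holds on every polyhedral loss. Otherwise $\phi$ is trapped from $x_1=0$ by one loss with at most $d$ pieces. When $\mu=0$, the trap holds for all nonnegative step-sizes.*

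*Proof.* Suppose (4) holds, and let $x^*$ be a maximizer. Divide the inequality of Lemma A.1 by $D_{ii}$ and sum over $i$:
$$\sum_{t\le T}\alpha_tc(g_t)\langle g_t,x^*-x_t\rangle\le o(S_T).$$
The factor $c(g_t)$ takes finitely many positive values, and $\langle g_t,x^*-x_t\rangle\ge J^*-J(x_t)\ge0$. This gives (8).

Suppose (4) fails. Either Lemma A.2 provides the trap, or Lemma A.3 applies with a non-diagonal $M$. In the latter case there are $i$ and $g$ with $g_i=1$ and $(Mg)_i<0$. On the linear loss $\langle g,x\rangle$, induction gives $\Delta_{t,i}\le0$. So $x_{t,i}\le0$ for all $t$, and the gap on the convex hull is at least $\epsilon$. ∎

The box is responsible only for the diagonality. Without projection, $\rho(x_t)$ in Lemma A.2 is nondecreasing for all step-sizes. The loss $\min(J,0)$ then defeats every rule that is not of the form $c(g)Mg$.

### A.2. Analysis of coordinate-wise rules with fading memory

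A *history* is a sequence $\sigma=(\sigma_0,\sigma_1,\dots)$ taking finitely many values, with the latest entry first. Part (ii) below is a finite-alphabet version of fading memory [14].

**Assumption 2.** *The rule has the form (5), and there is a function $\Phi$ on histories with the following properties.*

*(i) If $\sigma_0\ne0$ and no entry of $\sigma$ has the opposite sign, then $\Phi(\sigma)$ and every $\Phi_t(\sigma)$ have the sign of $\sigma_0$.*

*(ii) For each finite $A\subset\mathbb R$, $\Phi_t\to\Phi$ uniformly on $A^{\mathbb N}$, and*
$$\omega_A(m)=\sup\big\{|\Phi(\sigma)-\Phi(\sigma')|:\sigma,\sigma'\in A^{\mathbb N},\ \sigma_j=\sigma'_j\text{ for }j<m\big\}\to0.$$

In particular, $\Phi$ is continuous and bounded on the compact space $A^{\mathbb N}$. If two input sequences over $A$ agree on a block of $N$ consecutive times, the sums of their $\Phi$-outputs over that block differ by at most
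$$\Omega_A(N)=\sum_{m=1}^N\omega_A(m)=o(N). \tag{11}$$

Testing a function on periodic orbits, and the convexity of the set of orbit averages, are familiar ideas in symbolic dynamics [15, 16]. We use them as follows.

**Lemma A.5.** *If (6) holds for no $c>0$, then some word has $\bar g(w)\bar u(w)<0$.*

*Proof.* Let $\mathcal R$ be the closure of the set of pairs $(\bar g(w),\bar u(w))$. Concatenating long repetitions of two words and applying (11) shows that $\mathcal R$ is convex.

Suppose $\mathcal R$ misses the open second and fourth quadrants. The words $(1)$ and $(-1)$ give points in the open first and third quadrants. The segment joining them must pass through the origin, so it lies on a line of slope $c>0$. If $\mathcal R$ contained a point off this line, it would contain a half-disc centered at the origin and bounded by the line. Such a half-disc meets a forbidden quadrant. Hence (6) holds. ∎

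Near the face $x_i=-\epsilon$, the rescaled height $z_t=(x_{t,i}+\epsilon)/\alpha$ of a coordinate started on that face satisfies
$$z_{t+1}=\big(z_t+a_tu_t+\mu(z_t-z_{t-1})\big)_+,\qquad z_0=z_1=0. \tag{12}$$
This recursion does not involve $\alpha$. Note that $z_t=0$ and $u_t\le0$ imply $z_{t+1}=0$.

**Lemma A.6.** *Put $K(U)=2+2U/(1-\mu)$. Suppose that, for all large $t$, $|u_t|\le U$ and $\sum_{s=t}^{t+N-1}u_s\le-K(U)$. Then, for all large $t$, one of $z_{t+1},\dots,z_{t+N}$ is zero. Moreover $z_t=O(a_t)$.*

*Proof.* Here write $\Delta_t=z_t-z_{t-1}$. As in Lemma A.1, $\limsup|\Delta_t|/a_t\le U/(1-\mu)$. If $t$ is large and $z_{t+1},\dots,z_{t+N}>0$, summing (12) gives
$$(1-\mu)(z_{t+N}-z_t)=\sum_{s=t}^{t+N-1}a_su_s+\mu(\Delta_t-\Delta_{t+N})\le-a_t .$$
Since $\sum_ja_{t+jN}=\infty$, zeros occur at arbitrarily late times. After a late zero $z_t=0$, another occurs within $N$ steps, because otherwise $z_{t+N}<0$. The bound on $\Delta_t$ then gives $z_t=O(a_t)$. ∎

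**Lemma A.7 (the clock).** *For every sufficiently large $n$ there are an $n$-periodic sequence $\chi$ over $\{-2,-1,1\}$ and $\theta>0$ with the following property. For $j\in\mathbb Z_n$, let $z_{t,j}$ solve (12) when the rule receives the gradients $(\chi_{t-j})_{t\ge1}$. Then $z_{t,j}=O(a_t)$, and for all large $t$,*
$$\sum_{j\in\mathbb Z_n}(\chi_{k-j}-\chi_{t-j})\,z_{t,j}\ge\theta a_t\qquad\text{whenever }k\not\equiv t\pmod n. \tag{13}$$

*Proof.* Let $A=\{-2,-1,0,1\}$. By Assumption 2 and compactness, there are $m$ and $\kappa>0$ such that, on $A^{\mathbb N}$:

- $\Phi\le-\kappa$ if the latest $m$ entries are negative;
- $\Phi\ge\kappa$ if the latest $m$ entries equal $1$.

Put $U=1+\max_{A^{\mathbb N}}|\Phi|$, and choose $N$ with $2mU-(N-2m)\kappa/2\le-K(U)$.

*Step 1: one ideal excursion.* Set $\chi^\circ_s=-1$ for $s\le0$ and $\zeta_0=\zeta_1=0$. For $s\ge1$, define
$$\chi^\circ_s=\begin{cases}1&\text{if }\zeta_1=\dots=\zeta_s=0,\\-2&\text{if }\zeta_s>0,\\-1&\text{otherwise,}\end{cases}$$
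$$\zeta_{s+1}=\big(\zeta_s+\Phi(\chi^\circ_s,\chi^\circ_{s-1},\dots)+\mu(\zeta_s-\zeta_{s-1})\big)_+ .$$
The height becomes positive by time $m+1$. So $\chi^\circ_s<0$ for $s>m$, and the steps are at most $-\kappa$ for $s\ge2m$. By Lemma A.6 with $a_t\equiv1$, the height eventually returns to zero and stays there. Thus
$$E=\{s:\zeta_s>0\}=\{s:\chi^\circ_s=-2\}$$
is finite and nonempty.

Fix $L\ge2m+N$ with $E\subset[1,L]$. Then $\chi^\circ=-1$ outside $[1,L]$. For $n>2L$, let $\chi$ be the periodic extension of $\chi_1^\circ,\dots,\chi_n^\circ$.

*Step 2: every late cycle repeats the excursion.* Say that coordinate $j$ has phase $s\in\{1,\dots,n\}$ at time $t$ if $s\equiv t-j\pmod n$. For large $t$, its steps are bounded by $U$ in absolute value, and they are at most $-\kappa/2$ at phases $2m,\dots,n$. By the choice of $N$, Lemma A.6 applies. It gives $z_{t,j}=O(a_t)$, and a zero at one of the phases $2m+1,\dots,2m+N$ in every late cycle.

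From that zero on, the height stays zero through phase $n$ and phase $1$ of the next cycle. So each late cycle begins with zero height and zero velocity, and the height is exactly zero at phases greater than $L$.

At phases $1,\dots,L$, the history agrees with the ideal one in at least its latest $n-L$ entries. The steps therefore differ from the ideal ones by at most $\omega_A(n-L)+o(1)$. The positive part is $1$-Lipschitz and $a_{t+1}/a_t\to1$, so induction on the phase gives
$$|z_{t,j}/a_t-\zeta_s|\le3^L\omega_A(n-L)+o(1)\qquad(1\le s\le L).$$

*Step 3: reading the clock.* Since $|\chi_s-\chi_{s'}|\le3$, the left side of (13) divided by $a_t$ is at least
$$\sum_{s\in E}(\chi_{s+k-t}+2)\,\zeta_s-3^{L+1}L\,\omega_A(n-L)-o(1).$$
Every term of the sum is nonnegative. The set $E$ lies in an arc shorter than $n/2$, so no nonzero rotation of $\mathbb Z_n$ preserves it. Hence some $s\in E$ has $\chi_{s+k-t}\ge-1$, and the sum is at least $\min_E\zeta$. Neither $L$ nor $\zeta$ depends on $n$. For large $n$, (13) therefore holds with $\theta=\frac12\min_E\zeta$. ∎

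**Theorem A.8.** *Let Assumptions 1 and 2 hold. If (6) holds for some $c>0$, then (8) holds on every polyhedral loss in every dimension. Otherwise the rule is trapped in some dimension, starting from a vertex of $Q$, with exactly one piece active at each iterate.*

*Proof.* **Convergence.** Let $A$ contain $0$ and the entries of all the piece gradients. Let $x^*$ be a maximizer, and fix $i$ and $N$. Compare a block of $N$ gradients with the periodic word that it generates. By (6) and (11),
$$\Big|\sum_{s=t}^{t+N-1}(u_{s,i}-cg_{s,i})\Big|\le\Omega_A(N)+o(1)\qquad(t\to\infty).$$
Within the block, $\alpha_s(x^*_i-x_{s,i})=\alpha_t(x_i^*-x_{t,i})+o(\alpha_t)$. Summing over blocks gives
$$\limsup_{T\to\infty}\frac1{S_T}\Big|\sum_{t\le T}\alpha_t(u_{t,i}-cg_{t,i})(x_i^*-x_{t,i})\Big|\le\frac{2\epsilon\,\Omega_A(N)}N .$$
Let $N\to\infty$ and apply Lemma A.1. We obtain $c\sum_{t\le T}\alpha_t\langle g_t,x^*-x_t\rangle\le o(S_T)$, and concavity gives (8).

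**The trap.** Take $w$, of length $p$, from Lemma A.5. The reflection $x\mapsto-x$ replaces $\Phi_t(\sigma)$ by $-\Phi_t(-\sigma)$ and preserves Assumption 2. So we may assume $\bar g(w)>0>\bar u(w)$. Measure all coordinates from the vertex $-\epsilon\mathbf 1$, and start there. We first prescribe the gradients and then construct a loss that returns them.

*Payload and clocks.* Take $p$ coordinates receiving the sequences $(w_{t-j})_{t\ge1}$, $j\in\mathbb Z_p$. Their steps approach periodic sequences with negative mean. By Lemma A.6, with $N$ a large multiple of $p$, their solutions of (12) are $O(a_t)$.

Add $R$ copies of a clock whose period $n$ is a multiple of $p$. Let $G_t\in\mathbb R^{p+Rn}$ be the resulting $n$-periodic gradient vector, and let $Z_t$ be the vector of solutions of (12). For large $R$, the margin in (13) exceeds the contribution of the payload. So there is $T_0\ge2$ with
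$$\langle G_k-G_t,Z_t\rangle>0\qquad(t\ge T_0,\ k\not\equiv t \bmod n). \tag{14}$$
Also $B=\sup_{t,k,l}|\langle G_k-G_l,Z_t\rangle|$ is finite.

*Starters.* Let $y_t$ solve (12) for the gradients $b_t=\max(T_0+1-t,1)$. By Assumption 2(i), $y_1<y_2<\cdots$. Choose affine functions $\ell_1,\dots,\ell_{T_0}$ with slopes $b_1>\dots>b_{T_0}$ such that $\ell_k$ and $\ell_{k+1}$ cross at $(y_k+y_{k+1})/2$.

For $t<T_0$, the lowest of these functions at $y_t$ is $\ell_t$. On $[y_{T_0},\infty)$ the lowest is $\ell_{T_0}$. Both statements hold with a common margin $\tau>0$. Put $\ell_k=\ell_{T_0}$ for $k>T_0$, and take $R'>B/\tau$ starter coordinates $y^{(1)},\dots,y^{(R')}$.

*The loss.* Define
$$J\big(Z,y^{(1)},\dots,y^{(R')}\big)=\min_{1\le k<T_0+n}\Big\{\langle G_k,Z\rangle+\alpha\sum_{r=1}^{R'}\ell_k\big(y^{(r)}/\alpha\big)\Big\}.$$
Piece $k$ has gradient $(G_k,b_k,\dots,b_k)$. These gradients and the dimension do not depend on $\alpha$. Let $\alpha$ satisfy
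$$\alpha\max\Big(\sup_t\|Z_t\|_\infty,\ y_{T_0}\Big)\le\epsilon .$$

We show by induction that the gradient returned at time $t$ is $(G_t,b_t,\dots,b_t)$. Suppose this holds before time $t$. Then the first block of the iterate equals $\alpha Z_t$. The starters equal $\alpha y_t$ if $t\le T_0$, and they are at least $\alpha y_{T_0}$ afterwards because they never decrease.

If $t<T_0$, the inequality $R'\tau>B$ makes piece $t$ the only active one. If $t\ge T_0$, the same inequality excludes all pieces $k<T_0$. The remaining $n$ pieces have equal starter terms, and (14) selects the one with $k\equiv t\pmod n$. This completes the induction.

On the convex hull of the iterates, every payload height is at most $\epsilon$. Raising all $p$ payload coordinates by $\epsilon$ is therefore feasible, and it adds $\epsilon p\,\bar g(w)$ to every piece. The rule is trapped with $\gamma=\epsilon p\,\bar g(w)$. ∎

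**Corollary A.9.** *Under Assumptions 1 and 2, suppose that $\Phi(\sigma)=0$ whenever $\sigma_0=0$, as holds for every step-size rule. Then the rule is consistent in all dimensions if and only if $\Phi(\sigma)=c\sigma_0$ for a constant $c>0$.*

*Proof.* The rule $c\sigma_0$ satisfies (6). Conversely, apply (6) to $w_1,\dots,w_p$ followed by $n$ zeros, and let $n\to\infty$. This gives
$$\sum_{t\le p}\Phi(w_t,\dots,w_1,0,0,\dots)=c\sum_{t\le p}w_t .$$
Subtracting the same identity for $p-1$ gives $\Phi(w_p,\dots,w_1,0,\dots)=cw_p$. Assumption 2(ii) extends this to all histories. ∎

### A.3. The explicit instance and sharpness

**Theorem A.10.** *Run (1) on the loss (7) from $x_1=0$, with arbitrary, possibly adaptive, step-sizes $\alpha_t\ge0$. Then $J_\diamond\le0$ on the convex hull of the iterates in each of the following cases.*

*(a) The rule is (2) with $0\le\lambda<1$, $q=\lfloor(1-\mu)d/4\rfloor\ge1$ and $2d\lambda^q<1$.*

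*(b) The rule is (3) with $0\le\beta<1$, $(1-\beta)(1-\mu)^3d\ge150$ and $0\le\delta\le d^{-1/2}$.*

*Proof.* Each gradient has the form $g_t=e_{k_t}-\frac1{2d}\mathbf 1$. We first show that
$$\sum_{i\in I}u_{t,i}\le0\qquad\text{whenever }|I|>(1-\mu)d/2. \tag{15}$$

In case (a), all gradients have the same $\ell_1$ norm. If $i$ is not among the last $q$ active indices, then
$$\|g_1\|_1\,m_{t,i}\le\Big(\lambda^q-\frac1{2d}\Big)\sum_{j=0}^{t-1}\lambda^j<0 .$$
So at most $q$ entries of $u_t$ differ from $-1$. Since $|I|>2q$, (15) follows.

In case (b), $\|g_t\|_2\le1$ gives $\sum_iV_{t,i}\le1$. The only positive entry of $u_t$ is at most $(1-\beta)^{-1/2}$. Let $r=|I\setminus\{k_t\}|$. Since $(1-\mu)d\ge150$, we have $r\ge0.49(1-\mu)d$. Jensen's inequality for the convex decreasing function $V\mapsto(\sqrt V+\delta)^{-1}$ gives
$$-\sum_{i\in I\setminus\{k_t\}}u_{t,i}\ge\frac{r}{2d\,(r^{-1/2}+\delta)}\ge\frac{r^{3/2}}{4d}\ge(1-\beta)^{-1/2}.$$
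The last step uses $150\cdot0.49^3>16$. This proves (15).

As in [1], shift the iterates by their momentum:
$$y_t=\frac{x_t-\mu x_{t-1}}{1-\mu},\qquad F_t=\sum_i\max(y_{t,i},-\epsilon).$$
We show $F_t\le0$ by induction, starting from $F_1=0$. Let $I=\{i:y_{t+1,i}>-\epsilon\}$.

Every $y_{t+1,i}$ is at most $-\epsilon+2\epsilon/(1-\mu)$. So if $|I|\le(1-\mu)d/2$, then $F_{t+1}\le0$.

Otherwise (15) applies. For $i\in I$ we have $x_{t+1,i}>-\epsilon$, so the projection did not raise this coordinate. Thus $y_{t+1,i}\le y_{t,i}+\alpha_tu_{t,i}/(1-\mu)$. The terms of $F$ with $i\notin I$ do not increase. Hence $F_{t+1}\le F_t\le0$.

It follows that $\sum_iy_{t,i}\le0$. Since $x_t=(1-\mu)y_t+\mu x_{t-1}$, also $\sum_ix_{t,i}\le0$. Finally, $J_\diamond(x)\le\frac1{2d}\sum_ix_i$. ∎

Without the box, (15) with $I=\{1,\dots,d\}$ directly gives $\sum_ix_{t,i}\le0$. The same conclusion then holds for $\min(J_\diamond,1)$, whose maximum over $\mathbb R^d$ is $1$.

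**Proposition A.11.** *Let $\mu=0$ and let Assumption 1 hold. The following step-size rules are consistent.*

*(a) In dimension two, $\phi(g)=(g_1^3,g_2^3)$.*

*(b) In any dimension, $u_t=g_t+g_{t-1}$ if $t\ge2$ and the vectors $\operatorname{sign}(g_t)$ and $\operatorname{sign}(g_{t-1})$ coincide, and $u_t=g_t$ otherwise.*

*Proof.* Let $r_t=x^*-x_t$ for a maximizer $x^*$.

(a) We have $|r_{t+1,i}|\le|r_{t,i}-\alpha_tg_{t,i}^3|$. Also $4(a^3+b^3)\ge(a+b)^3$ whenever $a+b\ge0$. Taking $a=g_{t,1}r_{t,1}$ and $b=g_{t,2}r_{t,2}$ gives
$$\|r_{t+1}\|_4^4\le\|r_t\|_4^4-\alpha_t\big(J^*-J(x_t)\big)^3+O(\alpha_t^2).$$
Summing and dividing by $S_T$ proves consistency.

(b) We have $\langle g_{t-1},r_t\rangle\ge\langle g_{t-1},r_{t-1}\rangle-O(\alpha_t)\ge-O(\alpha_t)$. Hence $\langle u_t,r_t\rangle\ge J^*-J(x_t)-O(\alpha_t)$, and Lemma A.1 gives (8). ∎

Part (a) shows that Theorem A.4 needs $d\ge3$. Part (b) shows that a bad periodic input does not by itself cause failure on a fixed loss. Indeed, in dimension one that rule answers the word $(3,-1,-1,-\tfrac12)$, of positive sum, with steps of negative sum. If its sign test is instead made separately in each coordinate, Corollary A.9 shows that it fails in some higher dimension.

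**Remark A.12 (differentiable traps).** Fix a horizon $T$ and the step-sizes. In Theorem A.8 no ties occur. The other traps use only the fact that each $g_t$ is the gradient of some piece. Only finitely many points can be reached in $T$ such steps, and an arbitrarily small change of the offsets removes the ties at all of them.

Convolution with a sufficiently narrow mollifier then gives a $C^\infty$ concave loss. It is uniformly close to the original, obeys the same gradient bound, and has the same gradients at these iterates. The gap up to time $T$ is therefore still at least half of its original value.
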